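\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{obs}{Observation}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Lenient Standards for a Monopolist Certifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver commits to a set of tests whose certificates she will honor. A monopolist certifier then sells any menu of these tests, at any prices, to a sender who knows his quality. Quality is continuous and smoothly distributed, all senders value acceptance equally, and tests use $n$ observations from an exponential family. I solve the receiver's problem for all sufficiently large $n$. Among all sets of monotone tests, a single pass--fail threshold is exactly optimal. It is lenient: the pass mark lies about $\sqrt{\log n}$ standard errors below the expected score of the worst acceptable sender. The receiver's loss relative to full information is asymptotic to an explicit constant times $(n\log n)^{-3/2}$, and non-monotone tests cannot improve the constant by more than a factor of $e$. When tests are instead sold at a fixed competitive fee, every standard loses at least order $1/n$. With precise data and the right standard, the receiver is therefore better served by a monopolist than by a competitive market.
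\end{abstract}

\section*{Introduction}

Regulators, employers and universities often decide which certificates to honor while having no say in what the certificates cost. The certifier who sells them cares about revenue, and a lemon's fee is as good as anyone else's. What standard should the receiver of a certificate set? And does the certifier's market power help her or hurt her?

Chopra (2024) shows that the set of evidence a receiver accepts can discipline a monopolist certifier. In his model the sender is good with probability $\mu$ and is otherwise a lemon. If every accepted signal has a likelihood ratio bounded strictly above $1/\mu$, then serving lemons costs too much in information rent, and the receiver obtains her first best. Other acceptance sets lead to pooling, so he finds the effect of monopoly ambiguous. Two features make the first best attainable there: the types are well separated, and any experiment is feasible.

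This paper removes both features. Quality is continuous, so the best lemons look almost like the worst good senders, and every test must be built from a noisy sample. The first best is then out of reach and the choice of a standard involves a real tradeoff. The choice is also hard to analyze. A standard is an arbitrary set of tests, whose pass curves may cross many times. The certifier's response is the solution of a screening problem without single crossing, and the receiver must optimize over all such problems.

The answer is nevertheless simple. Theorem 1 holds at any sample size under a regularity condition. It shows that among standards that consist of monotone tests and keep all lemons out, one threshold test is best for every good type at once. Theorem 2, the main result, lets the receiver trade the two errors freely and drops the regularity condition. For all large samples, one threshold test is exactly optimal among all standards that consist of monotone tests. Theorem 3 computes the resulting loss, which is of order $(n\log n)^{-3/2}$, and shows that a competitive market loses at least order $1/n$.

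The optimal test would pass many lemons with probability close to one. They are kept out by the fee, which the monopolist sets just high enough to make a small risk of failure unattractive. The receiver's task is to make that fee the monopolist's own choice, at the least cost in failed good senders.

Sections 1 and 2 set out the model and its equilibrium. Section 3 contains the results, and Section 4 describes their limits. Section 5 discusses related work. Proofs are in the appendix.

\section{Model}

There is a sender (he), a receiver (she) and a certifier (it).

\subsection{Timing}

\begin{enumerate}
\item The receiver commits to a standard, which is a set of approved tests.
\item The certifier posts a menu of approved tests and prices.
\item The sender, who knows his type, buys one item or none. The fee is paid up front.
\item The receiver accepts the sender if he passes. A sender who fails receives no certificate and looks like one who bought nothing.
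\end{enumerate}

\subsection{Sender and Receiver}

The sender's type $\theta\in[0,1]$ has a positive $C^2$ density $f$. Write $S(\theta)=\int_\theta^1f$, and let $h=f/S$ be the hazard rate. The sender gets $1$ if accepted and $0$ otherwise, less any fee.

The receiver gets $v(\theta)$ from acceptance and $0$ from rejection. The function $v$ is $C^1$, and there is $\theta_0\in(0,1)$ with $v<0$ on $[0,\theta_0)$, $v>0$ on $(\theta_0,1]$ and $v'(\theta_0)>0$. Types below $\theta_0$ are \textbf{lemons} and the rest are \textbf{good}. I write $f_0,S_0,h_0$ for the values of $f,S,h$ at $\theta_0$.

\subsection{Information}

The certifier can costlessly draw $n$ independent observations $\xi_i$ from a nondegenerate exponential family with density $\exp(\theta\xi-\psi(\theta))$. The interval $[0,1]$ lies in the interior of the natural parameter space. Normal measurements and counts of conforming items are examples. The \textbf{score} $x=\sum_i\xi_i$ is a sufficient statistic, with mean $m(\theta)=n\psi'(\theta)$ and variance $m'(\theta)$. Let $I=\psi''(\theta_0)$ and
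\[
r=\sqrt{I\,n\log n}.
\]

A \textbf{test} passes a sender with score $x$ with probability $\phi(x)$. I identify it with its \textbf{pass curve} $q(\theta)=\E_\theta\phi(x)$. A test is \textbf{monotone} if $\phi$ is nondecreasing, so that a sender never gains by spoiling his own score. A \textbf{threshold test} with pass mark $t\in[-\infty,\infty]$ passes when $x>t$, fails when $x<t$, and may randomize when $x=t$. Threshold tests are denoted by $Q$. Their pass curves are totally ordered, and a higher one is called more lenient.

\subsection{Standards and Menus}

A \textbf{standard} is a nonempty set $K$ of tests such that $\alpha q\in K$ whenever $q\in K$ and $\alpha\in[0,1]$. The certifier may thus withhold a certificate at random, which leaves the likelihood ratios of a pass unchanged. The set $K$ may be infinite, and it may or may not be convex. It is \textbf{monotone} if all its tests are.

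A \textbf{menu} is a compact subset of $K\times[0,1]$ that contains the outside option $(0,0)$, where pass curves carry the supremum norm. Type $\theta$ chooses an item $(q,p)$ that maximizes $q(\theta)-p$, breaking ties toward the higher price. Let $u(\theta)$ be his utility and $p(\theta)$ his payment. He is accepted with probability $a(\theta)=u(\theta)+p(\theta)$.

\section{Equilibrium}

An \textbf{outcome under $K$} is the acceptance function $a$ of a menu that maximizes the revenue $\E p$ among all menus. The receiver's \textbf{loss} relative to full information is
\[
L(a)=\E\big[\max\{v,0\}-va\big].
\]
All bounds below apply to every outcome, so they do not depend on how the certifier chooses among optimal menus.

The simplest standards approve one threshold test: $K(Q)=\{\alpha Q:0\le\alpha\le1\}$.

\begin{obs}
Let $Q\neq0$ be a threshold test and let $c$ maximize $QS$. Selling $Q$ at the price $Q(c)$ is optimal under $K(Q)$, and gives the outcome $Q\mathbf 1_{[c,1]}$. If $c$ is the only maximizer, this is the only outcome up to null sets.
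\end{obs}

\begin{proof}
This is the sale of one good to a buyer with value $Q(\theta)$ (Riley and Zeckhauser 1983). The claim is clear if $Q=1$. Otherwise $Q$ is strictly increasing, the chosen $\alpha(\theta)$ is nondecreasing, and revenue is $\int QS\,d\alpha-u(0)$. Here $d\alpha$ has an atom $\alpha(0)$ at zero and total mass at most one.
\end{proof}

\begin{rem}
Suppose the receiver is pessimistic, $\E v<0$, and a single-test outcome gives her a positive payoff. Then $\E[va]>0>\E[v(1-a)]$. She therefore wants to accept after a pass and to reject otherwise, so her commitment does not bind on the equilibrium path.
\end{rem}

The benchmark is a \textbf{competitive market}, in which every test of a compact standard $K$ is sold at a fixed fee $\pi\in[0,1)$. Bertrand competition among costless certifiers corresponds to $\pi=0$. With $\bar q(\theta)=\max_{q\in K}q(\theta)$, the acceptance probability is $\bar q(\theta)$ if $\bar q(\theta)\ge\pi$ and zero otherwise.

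\section{Equilibrium Outcomes}

\subsection{Separating Outcomes}

Call an outcome \textbf{separating} if it accepts no lemon. Call the environment \textbf{regular} if $\theta_0$ maximizes $QS$ for some threshold test $Q\ne0$, and let $Q^\circ$ be the most lenient such test.

With normal observations and a nondecreasing hazard rate, the environment is regular for every $n$. Indeed $QS$ is then log-concave, and $Q'(\theta_0)/Q(\theta_0)$ takes every positive value as the pass mark varies. Step 1 of the proof of Theorem 2 shows that every environment is regular for large $n$.

\begin{thm}
Fix $n$ and suppose the environment is regular.
\begin{enumerate}
\item[(i)] The function $a^\circ=Q^\circ\mathbf 1_{[\theta_0,1]}$ is a separating outcome under $K(Q^\circ)$. Every separating outcome $a$ under every monotone standard satisfies $a\le a^\circ$ almost everywhere.
\item[(ii)] Take a competitive market with fee zero and any compact standard. There is a monopoly outcome under a single threshold test that accepts each good type at least as often, and each lemon at most as often.
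\end{enumerate}
\end{thm}

\begin{proof}See appendix.\end{proof}

The proof shows that if the certifier is content to serve no one below $c$, then every approved test satisfies
\begin{equation}\label{eq:lr}
q(\theta)S(\theta)\le q(c)S(c)\qquad\text{for all }\theta<c.
\end{equation}
With two types, this inequality says that a pass has likelihood ratio at least $1/\mu$, which is Chopra's condition. Part (ii) signs the effect of monopoly for a receiver who chooses her standard. In a regular environment she can do at least as well as with free testing, type by type.

\subsection{The Receiver Optimal Standard}

The receiver need not insist on separation. She could approve a ladder of tests, hoping that the certifier will sell lemons an item that seldom passes and sell good types one that nearly always does. Section 4 shows that this can pay when data are coarse. It does not pay when they are precise.

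\begin{thm}
There is $n_0$, depending on $f$, $v$ and $\psi$, such that for every $n\ge n_0$ there is a threshold test $Q$ with the following properties. The standard $K(Q)$ has a unique outcome $a_n^*=Q\mathbf 1_{[\theta^*,1]}$, up to null sets, and
\[
L(a_n^*)\le L(a)\quad\text{for every outcome $a$ under every monotone standard.}
\]
As $n\to\infty$, the pass mark $t$, the fee $Q(\theta^*)$ and the marginal type $\theta^*$ satisfy
\[
m(\theta_0)-t\sim r,\qquad 1-Q(\theta^*)\sim\frac{h_0}{r},\qquad \theta_0-\theta^*\sim\frac{h_0}{r^2}.
\]
\end{thm}

\begin{proof}See appendix.\end{proof}

Optimality is exact at each $n\ge n_0$, and it requires no shape restriction on the prior. The score of type $\theta_0$ has standard deviation $\sqrt{In}$, so the pass mark is about $\sqrt{\log n}$ standard deviations below his mean. To first order this does not depend on the prior or on the scale of the receiver's payoffs. The burden of proof is reversed: a sender fails only when there is strong evidence against him.

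The proof does not solve the certifier's problem under a general standard. It rests on the following bound, which holds for every $n$ and uses only the fact that the certifier cannot gain by repricing or withdrawing the tests it sells.

\begin{prop}
Let $X$ and $Y$ be Lipschitz functions on $[0,1]$ that vanish at both endpoints, with $0\le X\le hY$ on $[0,1)$ and $C_X=\sup X/S<\infty$. Suppose $X$ is nonincreasing on $[\hat\theta,1]$ for some $\hat\theta\in(0,1)$. Put
\[
A=\begin{cases}vf+\max\{X',C_Xf\}&\text{on }[0,\hat\theta),\\ vf+X'&\text{on }[\hat\theta,1],\end{cases}
\qquad
H_\theta(q)=\big[Aq+(X-Y')q'-Yq''\big](\theta).
\]
Then every outcome $a$ under every standard $K$ satisfies
\[
\E[va]\le\int_0^1\sup_{q\in K}H_\theta(q)\,d\theta .
\]
\end{prop}

\begin{proof}See appendix.\end{proof}

The proposition replaces the receiver's problem with one testing problem for each type. In an exponential family, $H_\theta(q)$ is the expectation of $\phi(x)$ times a concave quadratic in $x$. Theorem 2 follows by choosing $X$ and $Y$ so that these quadratics share a root. That root is the optimal pass mark.

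\subsection{Monopoly and Competition}

\begin{thm}
Let $\lambda_n=v'(\theta_0)f_0h_0\,(I\,n\log n)^{-3/2}$.
\begin{enumerate}
\item[(i)] The optimal monotone standard has $L(a_n^*)\sim\lambda_n$.
\item[(ii)] For any outcomes $a_n$ under any standards, monotone or not, $\liminf L(a_n)/\lambda_n\ge1/e$.
\item[(iii)] For each $\pi\in[0,1)$ there is $c_\pi>0$ such that a competitive market with fee $\pi$ has loss at least $c_\pi/n$, for every $n$ and every compact standard.
\end{enumerate}
\end{thm}

\begin{proof}See appendix.\end{proof}

At a fixed fee, the types within order $1/\sqrt n$ of $\theta_0$ cannot all be treated correctly, and the stake on each is of order $1/\sqrt n$. A monopolist stops selling where $Q'=hQ$. It therefore needs a pass curve of slope only about $h_0$ at the margin, although the data could supply a slope of order $\sqrt n$. This lets the receiver put the marginal type far into the tail of the test. His failure probability is $h_0/r$, and it decays at rate $r$ as quality rises. The errors thus fall on a band of width $1/r$, with stakes of order $1/r$ and probability of order $1/r$.

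\section{Limits of the Results}

\subsection{Coarse Data}

A two-type example shows how a second test can help when data are coarse. The sender is good with probability $1/4$, in which case $v=2$. Otherwise $v=-1$. There is one observation, which is a success with probability $3/4$ for the good type and $1/4$ for the lemon. No test has a likelihood ratio above $3$. Under any single test the certifier therefore serves both types, and the receiver gets at most $3/16$.

Now approve both the test that passes on a success and a lottery that passes anyone with probability $1/8$. If the lemon buys $q$, his participation constraint and the good type's incentive constraint bound revenue by $3/16+q(\text{lemon})-q(\text{good})/4\le9/32$. The certifier attains this bound by selling the test at $3/4$ and the lottery at $1/8$. The receiver gets $3/8-3/32>3/16$. I do not characterize the optimal standard for small $n$.

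\subsection{Other Assumptions}

Exact optimality is proved among monotone standards. For other standards I prove only Theorem 3(ii), and I do not know the best constant there.

The receiver cannot set the fee. If she could, she would approach zero loss at any $n$ with a strictly increasing pass curve $q$ close to one and the fee $q(\theta_0)$. A monopolist given that test would cut the price and serve everyone. Thus $\lambda_n$ is the cost of leaving the price to the certifier.

Finally, the results use the assumptions that the sender knows his type and that all types value acceptance equally. The comparison with competition concerns the receiver only. The fee in Theorem 2 takes almost all of the sender's surplus.

\section{Literature Review and Discussion}

The closest paper is Chopra (2024). From it I take the screening certifier, the binary decision, and the idea that the accepted evidence determines whom the certifier serves. My model does not nest his. His acceptance set is an equilibrium object and his certifier optimizes over menus that keep the receiver obedient, whereas my receiver commits to her standard.

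Lizzeri (1999) shows that a monopolist certifier can extract the surplus while revealing little, and that competition can produce full revelation. Theorems 1 and 3 give the opposite ranking when tests are noisy and the receiver controls which ones count. DeMarzo, Kremer and Skrzypacz (2019) obtain pass--fail tests with an uninformed seller, and find that a planner would raise the standard. Asseyer and Weksler (2024) show that a regulator who values transparency may prefer a less precise signal than the certifier does, because more sellers are then certified. Celik and Strausz (2026) and M\"akimattila, Shang and Shirakawa (2024) characterize an intermediary's own optimal menu of tests. The problem here is one level up, since the receiver chooses the set from which the menu is drawn.

That the cost of a test can deter bad applicants is central to Tetenov (2016) and to Bates, Jordan, Sklar and Soloff (2022). In those papers the cost is exogenous. Here it is a monopoly price that responds to the standard, and this response produces the faster rate. Frick, Iijima and Ishii (2023, 2024) show that simple mechanisms attain optimal convergence rates with rich data, including lenient binary contracts under moral hazard. Their designer controls transfers.

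Several tools are borrowed. Theorem 1 builds on Karlin and Rubin (1956). The proportional discount in Lemma 2 is a standard device in screening (see Madar\'asz and Prat 2017), and the penalty in that lemma follows Ekeland (1974). Constructing multipliers to verify an optimal permitted set is familiar from delegation (Amador and Bagwell 2013). The added difficulty in Proposition 1 is that the delegate itself solves a screening problem, in which payments need not be monotone in type.

\section{Appendix}

Throughout, $k=v'(\theta_0)f_0$, $m_0=m(\theta_0)$, and $\theta(y)=\theta_0+y/r$. The score has density $g(x,\theta)=\exp(\theta x-n\psi(\theta))$ with respect to a fixed measure. Pass curves are analytic on a neighborhood of $[0,1]$, with
\begin{equation}\label{eq:der}
q'=\E_\theta[\phi(x)(x-m)],\qquad q''=\E_\theta\big[\phi(x)((x-m)^2-m')\big].
\end{equation}
The assumptions on $v$ and $f$ give constants $c_1,c_2>0$ with
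\begin{equation}\label{eq:v}
c_1|\theta-\theta_0|\le|v(\theta)|f(\theta)\le c_2|\theta-\theta_0|\quad\text{on }[0,1].
\end{equation}

\subsection{Useful Lemmas}

The first lemma collects classical facts.

\begin{lem}
(a) For every test $q$ and type $c$ there is a threshold test with $Q(c)=q(c)$. It satisfies $Q\le q$ on $[0,c]$ and $Q\ge q$ on $[c,1]$.
(b) The pass curve of a monotone test is constant or strictly increasing.
(c) If $Q_1\ge Q_2$ are nonzero threshold tests, then $Q_1/Q_2$ is nonincreasing.
\end{lem}

\begin{proof}
Part (a) is the Neyman--Pearson lemma for a monotone likelihood ratio family. For (b), $q'=\operatorname{Cov}_\theta(\phi(x),x)$ is positive unless $\phi$ is almost surely constant. For (c), $\phi_2/\phi_1$ is nondecreasing on $\{\phi_1>0\}$, and $Q_2/Q_1$ is its mean conditional on passing the first test. These conditional laws again form an exponential family, so the mean is nondecreasing in $\theta$.
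\end{proof}

Under a finite menu, analyticity splits $[0,1]$ into finitely many intervals, inside each of which one item is chosen. So $p$ is a step function. Inside these intervals $u'$ and $u''$ are the derivatives of the chosen pass curve. At their endpoints $u'$ has jumps $\Delta u'\ge0$.

\begin{lem}
Let $a$ be an outcome under $K$ and let $\delta\in(0,1)$. There is a finite menu of tests in $K$, with utility $u_\delta$, payment $p_\delta$ and acceptance $a_\delta$, such that $\E|a_\delta-a|\le\delta$ and
\begin{equation}\label{eq:foc}
(1-\delta)f(\theta)\big(\ell-p_\delta(\theta-)\big)\le\Pr(p_\delta\ge\ell)\,\Delta u_\delta'(\theta)
\end{equation}
whenever $\theta\in(0,1)$ and $p_\delta(\theta-)<\ell\le p_\delta(\theta+)$.
\end{lem}

\begin{proof}
Let $M$ be an optimal menu with outcome $a$ and revenue $R$, and put $\epsilon=\delta^2/7$. Take a finite subset of $M$ that contains $(0,0)$ and is an $\epsilon^2$-net for the distance $\|q-\tilde q\|_\infty+|p-\tilde p|$. Multiply its prices by $1-\epsilon$. Suppose a type chose $(q,p)$ from $M$ and now chooses $(\tilde q,(1-\epsilon)\tilde p)$. Then
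\[
\tilde q(\theta)-(1-\epsilon)\tilde p\ge q(\theta)-(1-\epsilon)p-\epsilon^2,\qquad q(\theta)-p\ge\tilde q(\theta)-\tilde p.
\]
Adding gives $\tilde p\ge p-\epsilon$, so no payment falls by more than $2\epsilon$. Since revenue cannot exceed $R$, payments change by at most $4\epsilon$ in mean absolute value. Utilities change by at most $\epsilon$. Writing $\check u,\check p,\check a$ for the functions generated by the new menu, we obtain
\[
J:=\E\big[\check p-\delta|\check a-a|\big]\ge R-7\epsilon .
\]

Keep these finitely many tests and the free outside option, and choose the other prices in $[0,1]$ to maximize $J$. A maximum exists. Indeed, $\check u(\theta)$ is continuous in the prices, $\check p(\theta)$ is upper semicontinuous, and $\check p-\delta|\check u+\check p-a|$ is increasing in $\check p$. So $J$ is upper semicontinuous by Fatou's lemma. At the maximum, revenue is at most $R$, which gives $\delta\,\E|a_\delta-a|\le7\epsilon=\delta^2$.

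To prove \eqref{eq:foc}, cut every price that is at least $\ell$ by a small $\eta>0$. A type who paid at least $\ell$ pays $\eta$ less and is accepted as before. Any other type is either unaffected or moves to a discounted item. If he moves from the price $p<\ell$, his payment rises by at least $\ell-\eta-p$ and his utility rises by at most $\eta$. His contribution to $J$ then rises by at least $(1-\delta)(\ell-p)-\eta$. This is positive for small $\eta$, because there are finitely many prices.

Fix $B>\Delta u_\delta'(\theta)$. The items chosen just left and just right of $\theta$ are tied at $\theta$, and their slopes there differ by $\Delta u_\delta'(\theta)$. Hence all types in $(\theta-\eta/B,\theta)$ move when $\eta$ is small. As $J$ cannot rise,
\[
(1-\delta)\big(\ell-p_\delta(\theta-)\big)f(\theta)\,\eta/B\le\eta\Pr(p_\delta\ge\ell)+o(\eta).
\]
Let $\eta\downarrow0$ and then $B\downarrow\Delta u_\delta'(\theta)$.
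\end{proof}

\begin{lem}
Along a sequence $n\to\infty$, let $Q$ be threshold tests with pass marks $t$, and write $\beta=1-Q$. Suppose $r\beta(\theta_0)\to b\in(0,\infty)$. Then:
\begin{enumerate}
\item[(a)] $(m_0-t)/r\to1$.
\item[(b)] $r\beta(\theta(y))\to be^{-y}$, with all derivatives in $y$, uniformly on compact sets.
\item[(c)] For large $n$, $QS$ has a unique maximizer $\theta(y^*)$, and $y^*\to\log(b/h_0)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Z=(m_0-x)/r$. Probabilities in (a) and (b) are taken under $\theta_0$.

(a) The moderate deviation theorem (Dembo and Zeitouni 1998, Theorem 3.7.1) gives $\Pr(Z\ge z)=n^{-z^2/2+o(1)}$ for each fixed $z>0$. The claim follows because $\beta(\theta_0)=n^{-1/2+o(1)}$ lies between $\Pr(x<t)$ and $\Pr(x\le t)$.

(b) Since $n/r^2\to0$, we have, uniformly over complex $|y|\le B$,
\[
\beta(\theta(y))=(1+o(1))\,\E\big[(1-\phi(x))e^{-yZ}\big].
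\]
By (a), $Z\ge1-o(1)$ wherever $\phi<1$. Fix $\epsilon>0$ and put $s=(1+\epsilon)\log n$. Expanding $\psi$ gives $\log\E e^{sZ}=s^2/(2\log n)+o(1)$. Hence
\[
\E\big[e^{BZ};\,Z>1+\epsilon\big]\le e^{B(1+\epsilon)}\,\E e^{s(Z-1-\epsilon)}=O\big(n^{-(1+\epsilon)^2/2}\big)=o(1/r).
\]
As $\epsilon$ is arbitrary, $r\beta(\theta(y))\to be^{-y}$ uniformly on the disc. The derivatives converge by Cauchy's formula.

(c) Let $G(y)=r[(QS)(\theta(y))-S_0]$. By (b), $G$ converges in $C^2$ on compact sets to $-f_0y-S_0be^{-y}$. This limit has negative second derivative and is maximized at $\log(b/h_0)$. It remains to show that the maximizers of $G$ stay bounded.

For $y\ge0$ we have $G(y)\le-y\min f$. For $\theta=\theta_0-d$ with $d\ge0$,
\begin{equation}\label{eq:left}
(QS)(\theta)-S_0\le d\max f-S_0\beta(\theta).
\end{equation}
If $d\le d_n:=r/(nI)$ and $x\le t$, then for large $n$
\[
\frac{g(x,\theta_0-d)}{g(x,\theta_0)}\ge\exp\Big(d(m_0-t)-(1+o(1))\frac{nId^2}{2}\Big)\ge e^{rd/3}.
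\]
So $G(y)\le|y|\max f-\frac12S_0be^{|y|/3}$ in this range. Since $rd_n=\log n$ and $\beta$ is nonincreasing, we also have $\beta(\theta_0-d)\ge n^{-1/6+o(1)}$ for all $d\ge d_n$. By \eqref{eq:left}, $G\to-\infty$ uniformly for $d_n\le d\le n^{-1/4}$. For $d\ge n^{-1/4}$, Chebyshev's inequality gives $Q\to0$ uniformly, and again $G\to-\infty$.
\end{proof}

\subsection{Proof of Theorem 1}

A threshold test's pass curve depends continuously on its value at $\theta_0$, so $Q^\circ$ exists. By Observation 1, $a^\circ$ is an outcome.

Let $Q$ be a threshold test strictly more lenient than $Q^\circ$. By Lemma 1(c), $\theta_0$ maximizes $QS$ on $[\theta_0,1]$. By the definition of $Q^\circ$, it does not maximize $QS$ on $[0,1]$. Therefore
\begin{equation}\label{eq:len}
\text{every maximizer of $QS$ is a lemon.}
\end{equation}

(i) Let $a$ be a separating outcome under a monotone standard $K$. The utility $u$ is continuous and nondecreasing, and $0\le u\le a$. So $c=\max\{\theta:u(\theta)=0\}$ is at least $\theta_0$.

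No type $\theta<c$ is accepted. Otherwise his item $(q,p)$ would satisfy $q(c)\le p=q(\theta)$ with $p>0$. By Lemma 1(b), $q$ would be constant. Lemons would then be willing to buy it, and the tie-breaking rule would make them pay a positive price, contrary to separation. We may thus assume $c<1$.

Fix $q\in K$, types $\theta_1<c<\theta_2$, and $0<\epsilon<u(\theta_2)$. Put $d=\epsilon(q(\theta_2)-q(\theta_1))$. Replace each price $p$ in the menu by $\max\{p-d,\epsilon q(\theta_1)\}$. Add the item $(\epsilon q,\epsilon q(\theta_1))$ and restore the outside option.

Every type above $\theta_1$ is willing to buy the added item, so he now pays at least $\epsilon q(\theta_1)$. I claim that each $\theta\ge c$ pays at least $p(\theta)-d$. This is immediate if $p(\theta)\le\epsilon q(\theta_2)$. Otherwise his old item receives the full discount $d$, and no item receives more. It gives him $u(\theta)+d$, which is at least the utility $\epsilon(q(\theta)-q(\theta_1))$ of the added item. This holds by monotonicity when $\theta\le\theta_2$, and because $u(\theta)>\epsilon$ when $\theta>\theta_2$. His old item therefore remains optimal, which proves the claim.

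Since revenue cannot rise,
\[
0\ge\epsilon q(\theta_1)\big(S(\theta_1)-S(c)\big)-dS(c)=\epsilon\big[q(\theta_1)S(\theta_1)-q(\theta_2)S(c)\big].
\]
Letting $\theta_2\downarrow c$ gives \eqref{eq:lr}. Let $Q$ be the threshold test with $Q(c)=q(c)$. By Lemma 1(a), $Q$ also satisfies \eqref{eq:lr}, so $QS$ has a maximizer in $[c,1]$. By \eqref{eq:len}, $Q\le Q^\circ$. Hence $q\le Q\le Q^\circ$ on $[c,1]$ for every $q\in K$, and $a\le a^\circ$.

(ii) Choose $q\in K$ with $q(\theta_0)=\bar q(\theta_0)$, and let $Q$ be the threshold test with this value at $\theta_0$. By Lemma 1(a), $Q\le q\le\bar q$ on lemons, and $Q$ dominates every test in $K$ on good types. If $Q\le Q^\circ$, use the outcome $a^\circ$. Otherwise use $K(Q)$. By \eqref{eq:len} and Observation 1, it has an outcome in which all good types buy $Q$. \qed

\subsection{Proof of Proposition 1}

Take the finite menu of Lemma 2 and drop the subscript $\delta$. Make $p$ right-continuous, and left-continuous at $1$, by changing finitely many values. Because $X$ and $Y$ vanish at the endpoints and $a=u+p$, integration by parts gives
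\begin{equation}\label{eq:parts}
\int_0^1\big[X'a+(X-Y')u'-Yu''\big]=\int_0^1X'p+\sum Y\,\Delta u'.
\end{equation}

The payment $p$ need not be monotone, so compare it with
\[
\tilde p(\theta)=\min_{[\theta,\hat\theta]}p\quad(\theta\le\hat\theta),\qquad
\tilde p(\theta)=\max_{[\hat\theta,\theta]}p\quad(\theta\ge\hat\theta).
\]
This is a nondecreasing step function, with $\tilde p\le p$ to the left of $\hat\theta$ and $\tilde p\ge p$ to the right. Suppose it jumps from $\ell_j^-$ to $\ell_j^+$ at the point $\tau_j$. The definition gives $p(\tau_j-)\le\ell_j^-<\ell_j^+\le p(\tau_j+)$. Let
\[
w_j=\Pr\big(\theta<\tau_j,\ p(\theta)\ge\ell_j^+\big),
\]
so that $\Pr(p\ge\ell_j^+)\le S(\tau_j)+w_j$. By \eqref{eq:foc} and $Y\ge XS/f$, we have at $\tau_j$
\[
Y\Delta u'\ge(1-\delta)X\frac{S}{S+w_j}(\ell_j^+-\ell_j^-)\ge(X-\delta X-C_Xw_j)(\ell_j^+-\ell_j^-).
\]
If a type $\theta$ is counted in $w_j$, then $(\ell_j^-,\ell_j^+)\subset(\tilde p(\theta),p(\theta))$, and in particular $\theta<\hat\theta$. These intervals are disjoint for different $j$. Therefore
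\[
\sum_jw_j(\ell_j^+-\ell_j^-)\le\int_0^{\hat\theta}(p-\tilde p)f.
\]

The other terms of $\sum Y\Delta u'$ are nonnegative, and $\int X\,d\tilde p=-\int X'\tilde p$. So the right side of \eqref{eq:parts} is at least
\[
\int_0^{\hat\theta}(X'-C_Xf)(p-\tilde p)+\int_{\hat\theta}^1X'(p-\tilde p)-\delta\max X .
\]
The second integrand is a product of two nonpositive factors. In the first, $0\le p-\tilde p\le a$. Thus the left side of \eqref{eq:parts} is at least $-\int_0^{\hat\theta}(C_Xf-X')^+a-\delta\max X$. Adding $\int vfa$ and rearranging gives
\[
\E[va_\delta]\le\int_0^1H_\theta(q_\theta)\,d\theta+\delta\max X,
\]
where $q_\theta\in K$ is the test chosen by $\theta$. Bound the integrand by its supremum over $K$ and let $\delta\downarrow0$. \qed

\subsection{Proof of Theorem 2}

\textbf{Step 1: a path of candidates.} Consider the pairs $(t,Q)$ in which $Q$ is a threshold test with pass mark $t$ and
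\[
b:=r\big(1-Q(\theta_0)\big)\in[h_0e^{-1/2},\,h_0e^{1/2}].
\]
The points $(t,1-Q(\theta_0))$ form an arc of the graph of the distribution function of $x$ under $\theta_0$, with its jumps filled in. The pairs therefore form a path along which $t$, $Q$ and the derivatives of $Q$ vary continuously.

By passing to subsequences, the conclusions of Lemma 3 hold uniformly on this path. The same is true of all estimates below. For large $n$, the maximizer $\theta^*=\theta(y^*)$ of $QS$ is unique, and hence continuous along the path. It satisfies
\begin{equation}\label{eq:cut}
Q'(\theta^*)=h(\theta^*)Q(\theta^*),\qquad y^*=\log(b/h_0)+o(1).
\end{equation}
At the ends of the path $y^*=\pm\frac12+o(1)$. In particular $y^*=0$ somewhere, so the environment is regular.

\medskip\noindent\textbf{Step 2: multipliers.} For a pair on the path, define
\[
\rho(\theta)=m(\theta)-t,\qquad W(\theta)=\int_\theta^1v(s)f(s)\exp\Big(-\int_\theta^s\rho\Big)ds .
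\]
Then $W'=\rho W-vf$. As functions of $y\in[-2,2]$,
\[
\rho/r\to1\text{ in }C^2,\qquad rvf\to ky\text{ in }C^1,\qquad r^2W\to k(1+y)\text{ in }C^2.
\]
The first limit follows from Lemma 3(a) and $n/r^2\to0$, and the second from smoothness. For the third, $\rho\ge r/2$ on $[\theta(-2),1]$. So \eqref{eq:v} and dominated convergence give the uniform limit $\int_y^\infty kze^{-(z-y)}dz=k(1+y)$. The equation for $W'$ then gives convergence of two derivatives.

Thus $W$ has one zero $\theta_L=\theta(y_L)$ in this window, with $y_L\to-1$, and $W\ge0$ on $[\theta_L,1]$. Put $\hat\theta=\theta(1)$. Let
\[
X=\frac{hW}{h+\rho}\quad\text{on }[\theta_L,\hat\theta].
\]
Let $X$ fall linearly to zero on $[\hat\theta,\theta(2)]$ and vanish elsewhere. Let
\[
Y=\frac{W-X}{\rho}\quad\text{on }[\theta_L,1],\qquad Y=0\quad\text{on }[0,\theta_L].
\]
Both functions are Lipschitz and vanish at $0$ and $1$.

On $[\theta_L,1)$, the condition $X\le hY$ is equivalent to $X\le hW/(h+\rho)$. It holds with equality on $[\theta_L,\hat\theta]$. It holds on $[\hat\theta,\theta(2)]$ because $r^3hW/(h+\rho)\to kh_0(1+y)$ in $C^2$, so that this bound is increasing there. Beyond $\theta(2)$ it holds because $X=0$. Proposition 1 therefore applies.

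We have $C_X=O(r^{-3})$, while $X'\sim kh_0r^{-2}$ on $(\theta_L,\hat\theta)$. For large $n$, then,
\[
A=(v+C_X)f\ \text{ on }(0,\theta_L),\qquad A=vf+X'\ \text{ on }(\theta_L,1).
\]

\medskip\noindent\textbf{Step 3: choice of the test.} On $(\theta_L,1)$ put
\[
D(\theta):=H_\theta(Q)=vfQ+(XQ-YQ')'.
\]
On $[\theta_L,\hat\theta]$, Step 2 and Lemma 3(b) give, in $C^2$ as a function of $y$,
\begin{equation}\label{eq:flux}
r^3(XQ-YQ')=r^3Y(hQ-Q')=k(1+y)(h_0-be^{-y})+o(1).
\end{equation}
Differentiating in $\theta$ costs one factor of $r$, so $rD\to ky$ in $C^1$ on this interval. Hence $D$ is strictly increasing there, and $D(\theta^*)$ has opposite signs at the two ends of the path. It is continuous along the path. Fix a pair $(t,Q)$ with $D(\theta^*)=0$.

For this pair $y^*\to0$, so $b\to h_0$ by \eqref{eq:cut}. Differentiating \eqref{eq:flux} at $y^*$ now gives $r^2(vfQ)(\theta^*)\to-kh_0$, that is, $\theta_0-\theta^*\sim h_0/r^2$. The formulas for the pass mark and the fee follow from Lemma 3. The outcome under $K(Q)$ is unique by Observation 1.

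\medskip\noindent\textbf{Step 4: maximization type by type.} I claim that for almost every $\theta$ and every monotone test $q$,
\begin{equation}\label{eq:claim}
H_\theta(q)\le\begin{cases}0&\theta<\theta^*,\\ D(\theta)&\theta>\theta^*.\end{cases}
\end{equation}
For $\theta<\theta_L$ we have $H_\theta(q)=(v+C_X)fq\le0$, by \eqref{eq:v} and $C_X=O(r^{-3})$.

Let $\theta>\theta_L$. By \eqref{eq:der}, $H_\theta(q)=\E_\theta[\kappa(x)\phi(x)]$ for the concave function
\[
\kappa(x)=A+(X-Y')(x-m)-Y\big((x-m)^2-m'\big).
\]
Differentiating $X+\rho Y=W$ and using $W'=\rho W-vf$ gives $\rho(X-Y')=A+Y(m'-\rho^2)$. It follows that
\begin{equation}\label{eq:kappa}
\kappa(t)=0,\qquad \rho\,\kappa'(t)=A+Y(\rho^2+m'),\qquad \E_\theta\kappa=A.
\end{equation}
In particular $D=\E_\theta[\kappa;\,x>t]$.

A monotone $\phi$ is an average of indicators of upper sets $U$ of the real line. Suppose first that $U\subset(t,\infty)$. If $\kappa\le0$ on $U$, then $\E_\theta[\kappa;U]\le0$. Otherwise concavity gives $\kappa\ge0$ on $(t,\infty)\setminus U$, and $\E_\theta[\kappa;U]\le D$. If instead $U\supset(t,\infty)$, use $\kappa(x)\le\kappa'(t)(x-t)$ for $x\le t$. In all cases,
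\begin{equation}\label{eq:sup}
H_\theta(q)\le\max\Big\{0,\ D+\max\{-\kappa'(t),0\}\,\E_\theta(t-x)^+\Big\}.
\end{equation}
There are three ranges of $y$.

\emph{(a) $y_L<y\le-1/4$.} Here $D\le-k/(5r)$ for large $n$, and $\kappa'(t)=O(r^{-2})$ by \eqref{eq:kappa}. Let $\phi_Q$ be the rule of the test $Q$. Since $t<m$,
\[
\E_\theta(t-x)^+\le\E_\theta[(m-x)(1-\phi_Q)]=Q'(\theta)=O(1).
\]
So the right side of \eqref{eq:sup} is zero for large $n$.

\emph{(b) $-1/4<y<1$.} Here $r\rho\,\kappa'(t)=k(1+2y)+o(1)>0$, so \eqref{eq:sup} reads $H_\theta(q)\le\max\{0,D\}$. By Step 3, $D$ is negative below $\theta^*$ and positive above it.

\emph{(c) $y>1$.} Here $vf\ge c_1/r$ and $X'=O(r^{-2})$, so $A>0$. By \eqref{eq:kappa}, $\kappa'(t)>0$. Thus $\kappa\le0$ on $(-\infty,t]$, and $D\ge\E_\theta\kappa=A>0$. The right side of \eqref{eq:sup} is $D$.

This proves \eqref{eq:claim}.

\medskip\noindent\textbf{Step 5: conclusion.} Let $a$ be an outcome under a monotone standard. By Proposition 1 and \eqref{eq:claim},
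\[
\E[va]\le\int_{\theta^*}^1D=\int_{\theta^*}^1vfQ+\big[XQ-YQ'\big]_{\theta^*}^1 .
\]
The bracket vanishes at $1$. At $\theta^*$ it equals $Y(hQ-Q')$, which is zero by \eqref{eq:cut}. Hence $\E[va]\le\E[va_n^*]$. No requirement on $n$ depended on the standard. \qed

\subsection{Proof of Theorem 3}

(i) Write $\beta=1-Q$ for the optimal test. Since $\theta_0-\theta^*=O(r^{-2})$,
\[
L(a_n^*)=\int_{\theta_0}^1vf\beta+O(r^{-4}).
\]
For $d\ge0$ and $x\le t$, convexity of $\psi$ gives $g(x,\theta_0+d)\le g(x,\theta_0)e^{-d(m_0-t)}$. So $\beta(\theta(y))\le\beta(\theta_0)e^{-y/2}$ for $y\ge0$ and large $n$. By \eqref{eq:v}, Lemma 3(b) and dominated convergence,
\[
r^3L(a_n^*)\to\int_0^\infty ky\,h_0e^{-y}\,dy=kh_0=r^3\lambda_n .
\]

(ii) Pass to a subsequence along which $r^3L(a_n)$ tends to its lower limit $\Lambda$, which we may assume finite. Splitting the lemons at $\theta_0-r^{-3/2}$ and using \eqref{eq:v} gives $\int_0^{\theta_0}a_nf=O(r^{-3/2})$. The certifier's optimal revenue is therefore at most $\E a_n\le S_0+o(1/r)$.

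Fix $B>0$ and put $P=1-h_0/r$. By \eqref{eq:v}, the types above $\theta(B)$ with $a_n<P$ have probability at most $C/(Br)$, where $C$ does not depend on $B$ or $n$. Let $\bar q\ge a_n$ be the upper envelope of the pass curves in the menu, which is continuous. Let $\theta_1$ be the largest type in $[0,\theta(B)]$ with $\bar q\le P$, or $0$ if there is none.

Offering every test of the menu at the price $P$ earns at least $P\big(S(\theta_1)-C/(Br)\big)$. Comparing this with the optimal revenue, and using $S_0h_0=f_0$, gives
\[
S(\theta_1)\le S_0+\frac{f_0+C/B+o(1)}{r}.
\]
Hence $\theta_1>0$ for large $n$, and along a further subsequence
\[
r(\theta_1-\theta_0)\to y_1\in\big[-1-C/(Bf_0),\,B\big].
\]

Take $0<b<h_0e^{y_1}$, and let $Q$ be the threshold test with $r(1-Q(\theta_0))=b$. By Lemma 3(b), $Q(\theta_1)>P\ge\bar q(\theta_1)$ for large $n$. By Lemma 1(a), $a_n\le\bar q\le Q$ on $[\theta_1,1]$. Fatou's lemma gives
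\[
\Lambda\ge kb\int_{\max\{y_1,0\}}^\infty ye^{-y}\,dy .
\]
Letting $b\uparrow h_0e^{y_1}$ yields $\Lambda\ge kh_0\min\{1,e^{y_1}\}\ge kh_0e^{-1-C/(Bf_0)}$. Now let $B\to\infty$.

(iii) By \eqref{eq:der}, every pass curve satisfies $|q'|\le\sqrt{n\max\psi''}$. So there is $0<\eta<\min\{\theta_0,1-\theta_0\}$, independent of $n$ and $K$, such that $|\bar q(\theta)-\bar q(\theta_0)|\le(1-\pi)/4$ whenever $|\theta-\theta_0|\le\eta/\sqrt n$.

If $\bar q(\theta_0)\le(1+\pi)/2$, each good type in this interval is rejected with probability at least $(1-\pi)/4$. Otherwise each lemon in it has $\bar q\ge(1+3\pi)/4>\pi$, so he buys and is accepted with probability at least $1/4$. In both cases \eqref{eq:v} gives a loss of at least $c_1(1-\pi)\eta^2/(8n)$. \qed

\end{document}
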